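\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,url}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{subsection}

\begin{document}
\title[Fast Fourier transform over every finite field]{Fast Fourier transform below $n\log n$ over every finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

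\begin{abstract}
Li and Xing showed that a polynomial of degree less than $n$ over $\F_q$, written in a suitable basis, can be evaluated at $n$ well-chosen points in $O(Bn\log n)$ operations if $n$ is a $B$-smooth divisor of $q-1$, $q$ or $q+1$. We prove that $O(n(\log n)^{1/2+\varepsilon})$ operations suffice for evaluation and interpolation at $n$ well-chosen points, in the standard basis, for every prime power $q$ and every $2\le n\le q$. The points may be a geometric progression, the whole field, or an orbit of any cyclic subgroup of $\PGL_2(q)$ of order $n$, smooth or not. The same bound holds for multiplying polynomials of degree less than $n$ over any finite field. Operations are counted in straight-line programs with precomputed constants. The implied constant depends only on $\varepsilon>0$, and it is very large.
\end{abstract}
\maketitle

\section{Introduction}
A fast Fourier transform (FFT) of length $n$ over $\F_q$ takes the coefficients of a polynomial $f\in\F_q[x]_{<n}$ to its values on a fixed set $\calP$ of $n$ points of $\F_q$. The inverse FFT recovers the coefficients from the values. These two maps underlie fast polynomial arithmetic and the encoding of Reed--Solomon codes. An FFT is judged by its cost, by the pairs $(q,n)$ for which it exists, and by the basis in which $f$ has to be written. This paper makes progress on all three.

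\subsection{Previous work}
The algorithm of Cooley and Tukey \cite{CT65}, carried over to finite fields by Pollard \cite{Pol71}, costs $O(n\log n)$ when $n$ is a smooth divisor of $q-1$. Additive FFTs \cite{Can89,GM10} use an additive subgroup of $\F_q$ instead. Lin, Chung and Han \cite{LCH14} brought their cost down to $O(n\log n)$ by changing the polynomial basis; see \cite{SBG26} for a recent comparison. Ben-Sasson, Carmon, Kopparty and Levit \cite{BCKL23} used elliptic curves to obtain an $O(n\log n)$ transform over every finite field, for lengths $n=O(\sqrt q)$ and in a non-standard representation.

Li and Xing \cite{LX23} derived the multiplicative and additive FFTs from subgroups of $\PGL_2(q)$, the automorphism group of $\F_q(x)$, and added the case $n\mid q+1$. Their main theorem gives an FFT of cost $O(Bn\log n)$ whenever $n$ is a $B$-smooth divisor of $q-1$, $q$ or $q+1$. In the last two cases the basis is non-standard. The circle FFT \cite{HLP24} also treats the case $n\mid q+1$.

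Without smoothness, one can reduce evaluation on a geometric progression to polynomial multiplication \cite{Blu70,BS05}. Multiplication costs $O(n\log n\log\log n)$ over any field \cite{CK91}. Over finite fields, Harvey, van der Hoeven and Lecerf \cite{HHL17} replaced the factor $\log\log n$ by $2^{O(\log^*n)}$. Harvey and van der Hoeven \cite{HH22} removed it under a conjecture on the least prime in an arithmetic progression. Whether $O(n\log n)$ field operations suffice for all $q$ and $n$ is Open Question~1 of \cite{BCKL23}.

In 2026 OpenAI \cite{OAI26a,OAI26b} showed that the complex Fourier transform can be computed in $O(n(\log n)^{1-\delta})$ operations for a small $\delta>0$. The work that followed is surveyed by Ye \cite[Section 14.3]{Ye26}. For the Walsh--Hadamard transform, OpenAI obtained the bounds $\Omega(n\sqrt{\log n})$ and $O(n(\log n)^{1/2+\varepsilon})$. Alman \cite{Alm26} reached $O(n\sqrt{\log n})$ for all finite abelian groups over $\BC$, and Ye achieved this size together with depth $O(\sqrt{\log n})$. Appendix~A of \cite{Ye26} gives Walsh--Hadamard circuits of size $O(n(\log n)^{1/2+\varepsilon})$ with integer coefficients, and its last part concerns Kronecker factors of bounded order over any field.

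These results do not directly give an FFT over $\F_q$. The constants of a complex Fourier circuit may have no reduction modulo the characteristic, or may reduce into an extension of large degree. Moreover, a cyclic Fourier matrix splits only into Kronecker factors of unbounded order. We know of no earlier $o(n\log n)$ bound for the FFT or for multiplication that covers all finite fields.

\subsection{Sketch of the earlier techniques}
The FFT of \cite{LX23} follows a chain of subgroups with prime indices $p_1,\dots,p_r$. Step $i$ of the chain touches all $n$ values and costs $O(p_in)$. Since $\sum_i p_i\ge\log n$, no choice of the group takes this count below $n\log n$.

The method of \cite{OAI26a,OAI26b} starts from a different observation. The usual algorithm for the $s$-th Kronecker power of a $2\times2$ matrix makes $s$ passes over the data. Suppose that, for one fixed $k$, many copies of the $k$-th power can be computed in place in $g<k$ passes. Kronecker powers of this identity then give a recursion whose cost per entry is about $s^{\log g/\log k}$. A Fourier matrix whose order is a product of distinct small primes is a Kronecker product, and running its factors side by side reduces it to such powers.

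\subsection{Our result and comparisons}
Logarithms are to base $2$. As in \cite[Remark 1.1]{BCKL23}, an algorithm is a straight-line program over $\F_q$ that may depend on $q$, $n$ and $\calP$. Every addition and multiplication is counted, including multiplications by constants. The preparation of the program and of its constants is not counted.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $c$ with the following property. For every prime power $q$ and every $n\ge2$, each task below takes at most $c\,n(\log n)^{1/2+\varepsilon}$ operations in $\F_q$, with all polynomials written in the standard basis.
\begin{itemize}
\item[(1)] For $n\le q$: the FFT and the inverse FFT at $\calP=\{0,1,\gamma,\dots,\gamma^{n-2}\}$, where $\gamma$ is a primitive element of $\F_q$.
\item[(2)] For a cyclic subgroup $G\le\PGL_2(q)$ of order $n$ and the set $\calP$ of finite points of a $G$-orbit in $\F_q\cup\{\infty\}$: evaluation of $f\in\F_q[x]_{<n}$ at $\calP$, and interpolation of a polynomial of degree less than $|\calP|$ from its values at $\calP$.
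\item[(3)] Multiplication of two polynomials in $\F_q[x]_{<n}$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] Part (1) removes the smoothness condition, the divisibility condition and the special basis from \cite[Theorem 1.1]{LX23}, and it lowers the cost. In particular, Reed--Solomon codes of every length $n\le q$ and every dimension can be encoded within this bound. Part (3) answers Open Question~1 of \cite{BCKL23} with a smaller bound than the one asked for.
\item[(2)] Part (2) covers the evaluation sets that Li and Xing use for $n\mid q-1$ and for $n\mid q+1$. We do not obtain the bound on an arbitrary additive subgroup; see Subsection~\ref{sec:inst}.
\item[(3)] The result is asymptotic and is not a practical replacement for the known FFTs. We prove no lower bound. The exponent $1/2$ is the one in the known lower bounds for the Walsh--Hadamard transform and related problems, which are discussed in \cite{Tom26,Ye26}.
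\end{itemize}
\end{remark}

\begin{table}[ht]
\caption{FFTs of length $n$ over $\F_q$}
\small
\begin{tabular}{|l|l|l|l|}
\hline
&\textbf{length}&\textbf{representation}&\textbf{operations}\\ \hline
Multiplicative \cite{CT65,Pol71}&smooth, $n\mid q-1$&standard&$O(n\log n)$\\ \hline
Additive \cite{LCH14}&smooth, $n\mid q$&non-standard&$O(n\log n)$\\ \hline
Elliptic curve \cite{BCKL23}&smooth, $n=O(\sqrt q)$&non-standard&$O(n\log n)$\\ \hline
Li--Xing \cite{LX23}&$B$-smooth, $n\mid q$ or $q\pm1$&depends on the case&$O(Bn\log n)$\\ \hline
Convolution \cite{Blu70,HHL17}&any $n\le q$&standard&$n\log n\cdot2^{O(\log^*n)}$\\ \hline
\textbf{Theorem \ref{thm:main}}&any $n\le q$&standard&$O(n(\log n)^{1/2+\varepsilon})$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
Put $Z=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Unlike the Hadamard matrix, $Z$ is invertible in every characteristic. We first show that $Z^{\otimes s}$ costs $O(s^{1/2+\varepsilon})$ per entry over every field (Theorem~\ref{thm:kron}). In view of \cite[Appendix A]{Ye26}, we claim no priority for this exponent. We give a full proof because we need characteristic $2$ and a constant independent of the field.

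That proof has two steps. The first shows that a matrix with at most $t$ nonzero entries in each row and column can be applied to many vectors at cost $(\log t)^{O(1)}$ per entry. Over $\Q$ and $\BC$ this is due to Alman, whose work we know through \cite[Section 15.2]{Ye26}. From that account we take the reduction to the hypercube, the use of isolated moves on a space of words, and the bounded-depth form of Strassen's algorithm. Our recursion rests on an explicit $2$-group, reminiscent of Mermin's parity argument \cite{Mer90}, that turns the cube of dimension $b^3$ into the trace of a product of three $b\times b$ matrices.

The second step treats $Z^{\otimes k}$ for one large $k$. After scaling, this matrix agrees on most eigenvectors with a polynomial of degree about $\sqrt k$ in commuting sparse matrices, as in the work of Alman and Williams \cite{AW17}. In small characteristic we cannot evaluate this polynomial by dividing by factorials. We write it instead as a power of a single sparse matrix, using the matrix factorizations of Backelin and Herzog \cite{BH89}. An erasure code repairs the remaining eigenvectors.

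To pass to the FFT, we follow \cite{HHL17} and pack the coefficients into a small extension of $\F_q$ that has roots of unity of many prime orders. We run the resulting small Fourier matrices side by side, as in \cite{OAI26a}. This gives fast multiplication, and hence fast evaluation on geometric progressions. The orbits of Li and Xing also require the substitution $f(x)\mapsto f(x+1)$, which we compute within the same bound in every characteristic.

\subsection{Organization}
Section~\ref{sec:pre} introduces circuits and in-place programs. Section~\ref{sec:kron} proves the bound for $Z^{\otimes s}$. Section~\ref{sec:fft} proves Theorem~\ref{thm:main}, and Section~\ref{sec:con} concludes. The substitution $f(x)\mapsto f(x+1)$ is treated in Appendix~\ref{sec:shift}.

\section{Preliminary}\label{sec:pre}
Throughout, $K$ is a field, $[b]=\{1,\dots,b\}$, and $\theta$ is an arbitrary real number with $1/2<\theta<1$. Implied constants depend at most on $\theta$. A factor $(\log n)^{o(1)}$ can be absorbed into $(\log n)^\theta$ by starting from a smaller $\theta$.

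\subsection{Linear circuits}
A gate of a linear circuit over $K$ computes $\alpha u+\beta v$ from two earlier values $u,v$, where $\alpha,\beta\in K$ are constants. Let $L(A)$ be the least number of gates needed to compute $x\mapsto Ax$. A circuit for $A$ over an extension of degree $e$ gives one over $K$ with $O(e^2)$ times as many gates. If $A$ has order $N$, then $L(A^{\mathsf T})=O(L(A)+N)$ by the transposition principle \cite[Chapter 13]{BCS97}.

A matrix is \emph{$t$-sparse} if each row and each column has at most $t$ nonzero entries. By K\"onig's edge-colouring theorem, it is then a sum of $t$ matrices that are $1$-sparse. An invertible $1$-sparse matrix is \emph{monomial}. We write $A\sim B$ if $A=MBM'$ with $M,M'$ monomial. For matrices of order $N$ this implies $L(A)\le L(B)+2N$.

We use the following two classical results.

\begin{lemma}[\cite{CK91}]\label{lem:CK}
Over any field, two polynomials of degree less than $r$ can be multiplied by a bilinear circuit of size $O(r\log r\log\log r)$ and depth $O(\log r)$, with absolute constants.
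\end{lemma}

\begin{lemma}[{\cite[Theorem 3]{APR83}}]\label{lem:APR}
For every large $n$ there is a positive integer $e\le(\log n)^{O(\log\log\log n)}$ such that the product of the primes $r$ with $r-1\mid e$ exceeds $n^2$.
\end{lemma}

\subsection{In-place programs}
A \emph{round} is a square matrix that performs updates $x_a\leftarrow x_a+c_{ab}x_b$, with $c_{ab}\ne0$, on pairwise disjoint pairs of coordinates $\{a,b\}$. Its \emph{density} $\varphi$ is the fraction of the coordinates that lie in these pairs. Inverses and monomial conjugates of a round are rounds of the same density. Up to $\sim$, a round is a direct sum of copies of $Z$ and of the $1\times1$ identity.

\begin{definition}
A \emph{program} for a matrix $A$ is a sequence of rounds whose product is
\[(x,y,z)\longmapsto(x,\ y+Ax,\ z).\]
The scratch register $z$ may hold arbitrary data. The \emph{length} of the program is the number of rounds, and its \emph{width} is the total number of coordinates. We write $A\in\cC(d,W)$ if, for some $J\ge1$, the matrix $I_J\otimes A$ has a program of length at most $d$ and width at most $JW$. A square matrix of order $N$ \emph{costs} $c$ if it lies in $\cC(c,cN)$.
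\end{definition}

No bound is placed on the number $J$ of copies. Any multiple of $J$ works as well, so finitely many programs can always be given a common $J$. The next lemma is in the spirit of Ben-Or and Cleve \cite{BC92}.

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(1)] The class $\cC(d,W)$ is closed under $\sim$. Moreover, $A\in\cC(d,W)$ if and only if $I_m\otimes A\in\cC(d,mW)$.
\item[(2)] If $A_i\in\cC(d,W_i)$, then $\bigoplus_iA_i\in\cC(d,\sum_iW_i)$ and, when defined, $A_1\pm A_2\in\cC(2d,\max(W_1,W_2))$.
\item[(3)] A $t$-sparse matrix with at most $N$ rows and at most $N$ columns has a program of length $t$ and width at most $2N$.
\item[(4)] If $A_1,\dots,A_r\in\cC(d,W)$ each have at most $N$ rows and at most $N$ columns, then $A_r\cdots A_1\in\cC(4rd,W+(r+1)N)$.
\end{itemize}
The programs in (2) and (4) consist of runs of the given programs and their inverses, on a common number of copies.
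\end{lemma}
\begin{proof}
For (1), conjugate the program by a monomial matrix; the second claim follows from the definition. For (2), run the programs in parallel, or one after the other. For (3), use one round for each $1$-sparse summand.

For (4), let $r\ge2$. Take registers $z_0=x,z_1,\dots,z_{r-1},z_r=y$ and one shared scratch register. Let $E_i$ be the update $z_i\leftarrow z_i+A_iz_{i-1}$. Run $E_1,\dots,E_r$ and then undo $E_{r-1},\dots,E_1$. The net effect is to add $\sum_{i=0}^{r-1}A_r\cdots A_{i+1}z_i$ to $y$. Repeat this without $E_1$ and with $E_r^{-1}$ in place of $E_r$. This removes the terms with $i\ge1$.
\end{proof}

Taking a submatrix amounts to multiplying by two $1$-sparse matrices. Hence a matrix obtained from members of $\cC(d,W)$, $d\ge1$, by a bounded number of sums, products and submatrices lies in $\cC(O(d),O(W))$. We use this without further comment.

\begin{lemma}\label{lem:inplace}
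Let $A$ be invertible of order $N$, with $A\sim A^{-1}$. Suppose that $A$ has a program of width at most $wN$, where $w$ is even. Then, up to $\sim$, the matrix $I_w\otimes A$ is a product of $3w/2$ monomial conjugates of this program, each padded with idle coordinates.
\end{lemma}
\begin{proof}
Split $wN$ coordinates into $w/2$ pairs of registers $(x,y)$ of length $N$. For each pair in turn, with the other coordinates as scratch, run
\[y\leftarrow y+Ax,\qquad x\leftarrow x-A^{-1}y,\qquad y\leftarrow y+Ax.\]
The pair becomes $(-A^{-1}y,Ax)$, and this map is $\sim A\oplus A$.
\end{proof}

\subsection{Removing the copies}
In a Kronecker product, the idle factors supply copies of the active ones.

\begin{lemma}\label{lem:copies}
Let $A_1,\dots,A_s$ be square matrices of order at least $2$, and let $w\ge2$ be an integer. Suppose that each $A_i$, and each matrix $I_{w^{|\Lambda|}}\otimes\bigotimes_{i\in\Lambda}A_i$ with $\Lambda\subseteq[s]$, has a circuit with at most $\kappa$ gates per coordinate. Then $\bigotimes_{i=1}^sA_i$ has a circuit with $O(\kappa\log w)$ gates per coordinate.
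\end{lemma}
\begin{proof}
If $s<1+\log w$, apply the factors one at a time. Otherwise split $[s]$ into $O(\log w)$ sets $\Lambda$ of size at most $s/(1+\log w)$, and treat them in turn. The factors outside $\Lambda$ provide at least $2^{s-|\Lambda|}\ge w^{|\Lambda|}$ copies. Rounding their number up to a multiple of $w^{|\Lambda|}$ at most doubles it.
\end{proof}

\section{Kronecker powers via sparse matrices}\label{sec:kron}
This section proves the following theorem.

\begin{theorem}\label{thm:kron}
Over every field, $L(Z^{\otimes s})=O(s^\theta2^s)$, with a constant that depends only on $\theta$.
\end{theorem}

\subsection{Sparse matrices on many copies}
Fix $K$. Let $S(t)$ be the least integer $c\ge2$ such that every square $t$-sparse matrix over $K$ costs $c$. This function is nondecreasing, and $S(t)\le\max(2,t)$ by Lemma~\ref{lem:rules}(3). In this subsection $h\ge1$, $b=2^h$ and $t_h=\lceil4\cdot7.6^h\rceil$. Our aim is to bound $S(8^h)$ by a constant multiple of $S(t_h)$.

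A \emph{word} is an array $w=(w_{r,u})$, with rows $r\in[3]$ and positions $u\in[b]$, over the alphabet $[b]\cup\{\lin,\lout\}$. For $U=(u_1,u_2,u_3)\in[b]^3$, put $w_U=(w_{1,u_1},w_{2,u_2},w_{3,u_3})$. The first lemma trades a sum over letters for a sum over positions.

\begin{lemma}\label{lem:select}
Let $g(U,j)$, for $U,j\in[b]^3$, be square matrices of a common order. Suppose that $\sum_jg(U,j)\sim G$ for every $U$, and that
\[M(w)=\sum_{U:\ w_U\in[b]^3}g(U,w_U)\]
costs $c$ for every word $w$. Then $G$ costs $O(c+S(b^2))$.
\end{lemma}
\begin{proof}
On the space with the words as basis, let $E^{r,u}_{\alpha,\beta}$ change the letter $\beta$ at $(r,u)$ into $\alpha$, and kill the words that have another letter there. The matrix
\[M=\bigoplus_wM(w)=\sum_{U,j}E^{1,u_1}_{j_1,j_1}E^{2,u_2}_{j_2,j_2}E^{3,u_3}_{j_3,j_3}\otimes g(U,j)\]
costs $c$. The matrices $P_r=\sum_{u,a\in[b]}E^{r,u}_{a,\lin}$ and $P'_r=\sum_{u,a\in[b]}E^{r,u}_{\lout,a}$ are $b^2$-sparse. Operators at different places commute, so for $a\in[b]$ we have
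\[[E^{r,u}_{a,a},P_r]=E^{r,u}_{a,\lin},\qquad[P'_r,E^{r,u}_{a,\lin}]=E^{r,u}_{\lout,\lin}.\]
Apply $X\mapsto[P'_r\otimes I,[X,P_r\otimes I]]$ to $M$ for $r=1,2,3$. It follows that
\[\sum_UE^{1,u_1}_{\lout,\lin}E^{2,u_2}_{\lout,\lin}E^{3,u_3}_{\lout,\lin}\otimes\sum_jg(U,j)\]
costs $O(c+S(b^2))$.

Keep the columns whose word has exactly one $\lin$ and no $\lout$ in each of its three rows. Keep the matrix rows described in the same way with $\lin$ and $\lout$ exchanged. Exactly one $U$ acts on each kept column word, and this matches the kept column words with the kept row words. So the submatrix is $\sim I_{b^{3b}}\otimes G$. The proportion of kept words is $(1+2/b)^{-3b}\ge\exp(-6)$, and Lemma~\ref{lem:rules}(1) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $A,B,C$ be $b\times b$ arrays whose $3b^2$ entries are pairwise commuting $1$-sparse square matrices. Then $\tr(ABC)=\sum_{u,v,z}A_{uv}B_{vz}C_{zu}$ costs $O(S(t_h))$.
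\end{lemma}
\begin{proof}
Let $\cA$ be the commutative algebra generated by the entries, and put $R=7^h$. By Strassen's identity \cite{Str69}, there are fixed integer matrices $E_1,E_2$ of size $7\times4$ and $E_3$ of size $4\times7$ such that
\begin{equation}\label{eq:strassen}
\vect(AB)=E_3^{\otimes h}\big((E_1^{\otimes h}\vect A)\circ(E_2^{\otimes h}\vect B)\big).
\end{equation}
Here $\vect$ lists the entries in a suitable order and $\circ$ is the entrywise product. Split the $h$ factors into $20$ groups of size at most $\lceil h/20\rceil$. Each $E_i^{\otimes h}$ becomes a product of $20$ matrices. Each of these has at most $R$ rows, at most $R$ columns and at most $7^h4^{\lceil h/20\rceil}\le t_h$ nonzero entries.

On the exterior algebra of $K^{2R}$, let $y_i$ be multiplication by the $i$-th basis vector and let $\partial_i$ be the corresponding contraction. These matrices are $1$-sparse. With $\{X,X'\}=XX'+X'X$, they satisfy $\{y_i,y_j\}=0$ and $\{\partial_i,y_j\}=\delta_{ij}I$. For a vector $\xi$ and a matrix $E$ over $\cA$, padded with zeros, put
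\[Y(\xi)=\sum_iy_i\otimes\xi_i,\qquad D(E)=\sum_{i,j}y_i\partial_j\otimes E_{ij}.\]
Put also $T=\sum_{i\le R}y_i\partial_i\partial_{R+i}\otimes I$. For $\xi\in\cA^R$, let $\xi'=(0,\xi)\in\cA^{2R}$. Since $\cA$ is commutative, the relations above give
\begin{gather*}
[D(E),Y(\xi)]=Y(E\xi),\qquad\{T,Y(\xi')\}=D(\diag\xi),\\
\Big\{\sum_i\partial_i\otimes\eta_i,\ Y(\xi)\Big\}=I\otimes\sum_i\eta_i\xi_i.
\end{gather*}
Start from $Y(\vect A)$ and $Y(\vect B)$. The first identity performs each of the $60$ linear steps of \eqref{eq:strassen}, as well as the shift $\xi\mapsto\xi'$. The second, followed by the first, performs the entrywise product. The third pairs $AB$ with $C$. Thus $I\otimes\tr(ABC)$ is an expression of bounded size in matrices each of which is a sum of at most $t_h$ matrices that are $1$-sparse.
\end{proof}

Let $Q_m$ denote the adjacency matrix of the cube $\{0,1\}^m$.

\begin{lemma}\label{lem:cube}
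The matrix $Q_{b^3}$ costs $O(S(t_h))$.
\end{lemma}
\begin{proof}
A \emph{vertex} is a triple $(r,u,a)\in[3]\times[b]\times[b]$, consisting of a row, a position and a label. An \emph{edge} is a set of two vertices in different rows. Let $\mathcal E$ be the $\F_2$-space with the edges as basis, and let $\mathcal T$ be the $\F_2$-space with basis $T_j$, $j\in[b]^3$.

We define a bilinear map $\beta:\mathcal E\times\mathcal E\to\mathcal T$ on edges $f,f'$. Suppose that $f$ and $f'$ have exactly one row in common, and that their vertices in this row have the same position. Then $f$, together with the other vertex of $f'$, has one vertex in each row. Put $\beta(f,f')=T_j$, where $j$ lists the labels of these three vertices. In all other cases put $\beta(f,f')=0$. The rule
\[(v,\tau)(v',\tau')=(v+v',\ \tau+\tau'+\beta(v,v'))\]
makes $\mathcal E\times\mathcal T$ a finite group $\Gamma$. We identify its elements with their permutation matrices over $K$ in the left regular representation.

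For $U,j\in[b]^3$, let $f_1,f_2,f_3$ be the edges of the triangle with vertices $(r,u_r,j_r)$, and let $v(U,j)$ be their sum. We have $\beta(f_i,f_l)=T_j$ for $i\ne l$. Hence
\[g(U,j):=(f_1,0)(f_2,0)(f_3,0)=(v(U,j),3T_j)=(v(U,j),T_j).\]
We check the two hypotheses of Lemma~\ref{lem:select}.

First fix $U$, and let $j,j'$ be arbitrary. An edge $f$ of the triangle $(U,j)$ misses one row. The two edges $f'$ of the triangle $(U,j')$ that meet this row give the same value $\beta(f,f')$, and the third edge gives $0$. So $\beta(v(U,j),v(U,j'))=0$. The elements $g(U,j)$ therefore multiply by adding their components. As the $T_j$ are independent, these elements form a basis of a subgroup isomorphic to $\F_2^{b^3}$. This subgroup acts freely on $\Gamma$, so $\sum_jg(U,j)\sim I\otimes Q_{b^3}$.

Now fix a word $w$. Call an edge \emph{present} if both of its vertices $(r,u,a)$ satisfy $a=w_{r,u}$. Two present edges that use the same position in a row have the same vertex there. Hence $\beta(f,f')=\beta(f',f)$ for all present $f,f'$, and the corresponding elements $(f,0)$ commute. Let $A_{u_1u_2}$ be the element $(f,0)$ of the present edge on the places $(1,u_1),(2,u_2)$, or the zero matrix if there is no such edge. Define $B_{u_2u_3}$ and $C_{u_3u_1}$ likewise. Then $M(w)=\tr(ABC)$, which costs $O(S(t_h))$ by Lemma~\ref{lem:trace}. Since $b^2\le t_h$, the lemma follows.
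\end{proof}

\begin{lemma}\label{lem:sparse}
Over every field, $S(t)\le(\log2t)^{O(1)}$ for $t\ge2$.
\end{lemma}
\begin{proof}
Let $B_m$ be the part of $Q_m$ that raises the Hamming weight, with $B_0=(0)$. For $m\le b^3$, let $\Pi_i$ project onto the vertices of $\{0,1\}^{b^3}$ whose first $m$ coordinates have weight $i$ modulo $3$. Then $B_m\otimes I=\sum_{i\bmod3}\Pi_{i+1}Q_{b^3}\Pi_i$. So $B_m$ costs $O(S(t_h))$.

Let $A$ be $b^3$-sparse of order $N$. Write $A=\sum_{j\in[b]^3}A_j$ with each $A_j$ $1$-sparse. The matrix $\tilde A_j=\left(\begin{smallmatrix}0&0\\A_j&0\end{smallmatrix}\right)$ is monomially conjugate to a direct sum of copies of $B_1$ and $B_0$. Take a tensor product of copies of $K^{2N}$, one for each $U\in[b]^3$, and let $g(U,j)$ act as $\tilde A_j$ on the factor $U$. Then $\sum_jg(U,j)\sim I\otimes\left(\begin{smallmatrix}0&0\\A&0\end{smallmatrix}\right)$.

The summands of $M(w)$ act on different factors. Hence $M(w)$ is monomially conjugate to a direct sum of matrices $B_m$ with $m\le b^3$. By Lemma~\ref{lem:select}, $A$ costs $O(S(t_h))$. Thus $S(8^h)\le C\,S(t_h)$ for an absolute constant $C$. For large $h$ we have $t_h\le8^{\lfloor0.98h\rfloor}$. Iterating $O(\log h)$ times gives $S(8^h)\le(2h)^{O(1)}$.
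\end{proof}

\subsection{A finite identity}
In this subsection $K$ is algebraically closed. Let $\cA$ be a commutative $K$-algebra of square matrices that contains $I$. For $h,t\ge1$, we say that $F\in\cA$ has \emph{type} $(h,t)$ if $I\otimes F=R^h$ for some square matrix $R$ over $\cA$ that is $t$-sparse as a matrix over $K$. The next lemma is the construction of \cite{BH89}, with the sparsity recorded.

\begin{lemma}\label{lem:roots}
\begin{itemize}
\item[(1)] A $t$-sparse element of $\cA$ has type $(h,t)$ for every $h\ge1$.
\item[(2)] If $F,F'$ have types $(h,t)$ and $(h',t)$, then $FF'$ has type $(h+h',t)$.
\item[(3)] If $F,F'$ have types $(h,t)$ and $(h,t')$, then $F+F'$ has type $(h,t+t')$.
\end{itemize}
\end{lemma}
\begin{proof}
Given commuting $t$-sparse matrices $R_1,\dots,R_h$, put $R_i$ in block $(i+1,i)$, with indices modulo $h$. The resulting matrix is $t$-sparse, and its $h$-th power is $I\otimes R_1\cdots R_h$. The list $F,I,\dots,I$ gives (1).

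Let $R,R'$ be the matrices for $F,F'$. Replace them by the Kronecker products $R\otimes I$ and $I\otimes R'$ over $\cA$. They now commute, because $\cA$ is commutative. The list of $h$ copies of $R$ and $h'$ copies of $R'$ gives (2).

For (3), let $\zeta\in K$ be a root of the cyclotomic polynomial $\Phi_h$. Let $X$ be the cyclic shift of order $h$ and let $Y=\diag(1,\zeta,\dots,\zeta^{h-1})$. Then $YX=\zeta XY$ and $X^h=Y^h=I$. The coefficients in the expansion of $(X\otimes R+Y\otimes R')^h$ are the Gaussian binomial coefficients $\binom hi_z$ at $z=\zeta$. For $0<i<h$ these are divisible by $\Phi_h$ in $\Z[z]$, so they vanish in every characteristic. Hence the power equals $I\otimes(F+F')$.
\end{proof}

Choose $\ell\in\{2,3\}$ different from the characteristic, and a primitive $\ell$-th root of unity $\omega$. The matrix $V=Z\diag(1,\omega)$ has the distinct eigenvalues $1$ and $\omega$. Let $V_i$ act as $V$ on the $i$-th factor of $(K^2)^{\otimes k}$, and from now on let $\cA$ be the algebra generated by $V_1,\dots,V_k$. In a basis of joint eigenvectors, $\cA$ is the algebra of functions of $\xi\in\{0,1\}^k$, with $V_i(\xi)=\omega^{\xi_i}$. A function of a single $\xi_i$ acts on one factor, so it is $2$-sparse in the original basis. Put $A=V^{\otimes k}$. Then $A\sim Z^{\otimes k}$ and $A(\xi)=\omega^{\sum_i\xi_i}$.

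\begin{lemma}\label{lem:approx}
There are matrices $C_a\in\cA$, indexed by $a\in\{0,\dots,\ell-1\}^k$, with the following properties as $k\to\infty$.
\begin{itemize}
\item[(1)] $C_a\in\cC(k^{1/2+o(1)},k^{o(1)}2^k)$, uniformly in $a$.
\item[(2)] For each $\xi$, the proportion of $a$ with $C_a(\xi)\ne A(\xi)$ is at most $\delta=2\exp(-(\log k)^2/2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s_i\in\{0,\dots,\ell-1\}$ be the residue of $\xi_i+a_i$ modulo $\ell$, and let $s=\sum_is_i$. Put
\[\mu=(\ell-1)k/2,\qquad\Delta=\lceil\sqrt k\log k\rceil,\qquad D=2\Delta,\qquad s_0=\lceil\mu-\Delta\rceil.\]
Define $F_h\in\cA$ and $C_a\in\cA$ by
\[\sum_{h\ge0}F_hX^h=(1+X)^{-s_0}\prod_{i=1}^k(1+X)^{s_i},\qquad C_a=\omega^{s_0-\sum_ia_i}\sum_{h=0}^D(\omega-1)^hF_h.\]
Thus $F_h(\xi)=\binom{s-s_0}h$. If $|s-\mu|\le\Delta$, then $0\le s-s_0\le D$, and the binomial theorem gives $C_a(\xi)=\omega^{s-\sum_ia_i}=A(\xi)$. For fixed $\xi$ and uniformly random $a$, the $s_i$ are independent and uniform. Hoeffding's inequality gives (2).

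The generating series is a product of $k+1$ series with constant term $1$ and $2$-sparse coefficients. In a product of at most $2^i$ such series, the coefficient of $X^h$ has type $(h,2(D+1)^i)$ for $1\le h\le D$. This follows from Lemma~\ref{lem:roots} by induction on $i$: split the product in half, and write the coefficient as a sum of $h+1$ terms.

Give the scalar in front of $F_h$ in $C_a$ the type $(D+1-h,1)$. Then $C_a$ has type $(D+1,t)$ with $\log t=O((\log k)^2)$. So $I\otimes C_a=R^{D+1}$, where $R$ has some order $N$ and costs $c=(\log k)^{O(1)}$ by Lemma~\ref{lem:sparse}.

We form this power as in Bennett's reversible simulation \cite{Ben89}. Let $r=\lceil2^{\sqrt{\log k}}\rceil$, and let $\lambda=O(\sqrt{\log k})$ be least with $r^\lambda\ge D+1$. Pad the product with identity matrices to $r^\lambda\le r(D+1)$ factors, and apply Lemma~\ref{lem:rules}(4) on $\lambda$ levels. We obtain
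\[R^{D+1}\in\cC\big(4^\lambda r(D+1)c,\ (c+\lambda(r+1))N\big),\]
which gives (1).
\end{proof}

\begin{lemma}\label{lem:identity}
There are integers $k,J\ge2$ and rounds $R_1,\dots,R_g$ over $K$ such that
\begin{equation}\label{eq:identity}
I_J\otimes Z^{\otimes k}\sim R_g\cdots R_1\qquad\text{and}\qquad\sum_{i=1}^g\varphi(R_i)^{1/2}\le\tfrac12k^\theta.
\end{equation}
\end{lemma}
\begin{proof}
Let $k$ be large. Put $\kappa=S(k2^k)$ and $m=k\kappa^3$. Both are $k^{O(1)}$ by Lemma~\ref{lem:sparse}. Choose $a^{(1)},\dots,a^{(m)}$ independently and uniformly at random. The probability that some $\xi$ has $C_{a^{(\nu)}}(\xi)\ne A(\xi)$ for at least $k$ indices $\nu$ is at most $2^k(m\delta)^k<1$. Fix a choice for which this does not happen.

Let $G$ be an $m\times k$ Vandermonde matrix with distinct nodes. Put
\begin{gather*}
\mathbf C=\bigoplus_{\nu=1}^mC_{a^{(\nu)}},\qquad\mathbf E=I_m\otimes A-\mathbf C,\\
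\mathbf G=G\otimes I,\qquad\mathbf H=G^{\mathsf T}\otimes I,\qquad\mathbf A_0=I_k\otimes A.
\end{gather*}
In the basis of joint eigenvectors, $\mathbf E$, $\mathbf G$ and $\mathbf H$ split into blocks indexed by $\xi$. The block $E$ of $\mathbf E$ is diagonal of order $m$ and has fewer than $k$ nonzero entries. Let $E_*$ be its nonzero diagonal part. The corresponding rows of $G$ are independent, so they form a matrix with a right inverse $B$. With $Y=BE_*^{-1}B^{\mathsf T}$ we have $E=EGYG^{\mathsf T}E$; if $E=0$, take $Y=0$.

The blocks $Y$ form a matrix $\mathbf Y$ of order $k2^k$ with $\mathbf E=\mathbf E\mathbf G\mathbf Y\mathbf H\mathbf E$. In the original basis this reads
\begin{equation}\label{eq:correct}
I_m\otimes A=\mathbf C+(\mathbf G\mathbf A_0-\mathbf C\mathbf G)\,\mathbf Y\,(\mathbf A_0\mathbf H-\mathbf H\mathbf C).
\end{equation}
The matrices $\mathbf G$ and $\mathbf H$ are $m$-sparse. By Lemmas~\ref{lem:sparse} and~\ref{lem:approx}, they and $\mathbf C$ lie in $\cC(k^{1/2+o(1)},k^{o(1)}m2^k)$. The matrices $\mathbf A_0$ and $\mathbf Y$ have order $k2^k$, so they lie in $\cC(\kappa,\kappa k2^k)=\cC(\kappa,\kappa^{-2}m2^k)$.

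By Lemma~\ref{lem:rules}, equation~\eqref{eq:correct} gives a program for some $I_{J_0m}\otimes A$ of width $k^{o(1)}J_0m2^k$. It consists of a bounded number of runs of these five programs and their inverses. The runs for $\mathbf C$, $\mathbf G$ and $\mathbf H$ have $k^{1/2+o(1)}$ rounds in all. The runs for $\mathbf A_0$ and $\mathbf Y$ have $O(\kappa)$ rounds, each of density at most $\kappa^{-2}$. The square roots of all the densities therefore sum to at most $k^{1/2+o(1)}$.

Since $Z^{-1}\sim Z$, Lemma~\ref{lem:inplace} applies with $w=k^{o(1)}$. It multiplies this sum by at most $3w/2$, which gives \eqref{eq:identity} for large $k$.
\end{proof}

\subsection{The recursion}
\begin{proof}[Proof of Theorem \ref{thm:kron}]
Suppose first that \eqref{eq:identity} holds over $K$, and put $c=2(k+2g+2)$. We show by induction on $s$ that $I_{J^s}\otimes Z^{\otimes s}$ has a circuit with at most $cs^\theta$ gates per coordinate. For $s<k$, apply the factors one at a time.

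Let $s=kf+r$ with $f\ge1$ and $0\le r<k$. Apply $r$ factors directly. As $s\ge2f$, what remains is, up to permutations, a direct sum of copies of
\[I_{J^f}\otimes(I_J\otimes Z^{\otimes k})^{\otimes f}\sim(I_{J^f}\otimes R_g^{\otimes f})\cdots(I_{J^f}\otimes R_1^{\otimes f}).\]
Up to $\sim$, the matrix $R_i^{\otimes f}$ is a direct sum of blocks $Z^{\otimes f'}$ with $f'\le f$. The mean of $f'$ over all coordinates is $\varphi(R_i)f$. The factor $I_{J^f}$ supplies the copies that the induction hypothesis needs. By concavity, the number of gates per coordinate is at most
\[k+2+\sum_{i=1}^g\big(2+c(\varphi(R_i)f)^\theta\big)\le\frac c2+\frac c2(kf)^\theta\le cs^\theta.\]
This completes the induction. Lemma~\ref{lem:copies} with $w=J$ now gives $L(Z^{\otimes s})=O(c\log J\cdot s^\theta2^s)$.

It remains to make the constant independent of the field. Apply Lemma~\ref{lem:identity} over $\overline\Q$. The nonzero coefficients in that identity, and their inverses, lie in $\mathcal O[1/a]$ for the ring of integers $\mathcal O$ of some number field and some integer $a\ge1$. For each prime $p\nmid a$, the identity reduces to one over an extension of $\F_p$ of bounded degree. For each of the finitely many primes $p\mid a$, apply Lemma~\ref{lem:identity} over $\overline\F_p$. Thus every field has an extension of bounded degree over which \eqref{eq:identity} holds, with one of finitely many triples $(k,J,g)$. Simulating the final circuit over the original field costs a bounded factor.
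\end{proof}

\section{Fast Fourier transform via Kronecker products}\label{sec:fft}

\subsection{Factors of growing order}
Up to $\sim$, a Kronecker product of $s$ rounds is a direct sum of matrices $Z^{\otimes f}$ with $f\le s$. By Theorem~\ref{thm:kron}, it needs $O(s^\theta)$ gates per coordinate, whatever the orders of the rounds. Over $\BC$, this way of running the factors side by side appears in \cite{OAI26a}.

\begin{lemma}\label{lem:toeplitz}
Let $A_1,\dots,A_s$ be invertible matrices over any field, with orders between $2$ and $\rho$ whose product is $N$. Suppose that $A_i\sim A_i^{-1}$ and that $A_i\sim T_i$ for a Toeplitz matrix $T_i$, for each $i$. Then
\[L(A_1\otimes\cdots\otimes A_s)\le N(\log N)^\theta(\log2\rho)^{O(1)}.\]
\end{lemma}
\begin{proof}
Put $\lambda=\log2\rho$, and let $r$ be the order of $A_i$. By Lemma~\ref{lem:CK}, $T_i$ has a linear circuit of size $O(r\lambda^2)$ and depth $O(\lambda)$. Each level of this circuit acts on the array of all its values by a matrix with at most two nonzero entries per row. By duplicating values along binary trees, we write this matrix as a product of $O(\lambda)$ matrices that are $2$-sparse. So $T_i$ is a product of $O(\lambda^2)$ such matrices, each with $O(r\lambda^2)$ rows and columns.

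By Lemma~\ref{lem:rules}(3) and (4), a single copy of $A_i$ has a program of length $O(\lambda^2)$ and width at most $wr$. Here $w=O(\lambda^4)$ may be taken even and independent of $i$. By Lemma~\ref{lem:inplace}, $I_w\otimes A_i$ is, up to $\sim$, a product of $g=O(\lambda^6)$ rounds. We add empty rounds to make $g$ independent of $i$.

For $\Lambda\subseteq[s]$, take the Kronecker product of these identities over $i\in\Lambda$. Up to $\sim$, it expresses $I_{w^{|\Lambda|}}\otimes\bigotimes_{i\in\Lambda}A_i$ as a product of $g$ Kronecker products of rounds. This needs $O(gs^\theta)$ gates per coordinate. Since $s\le\log N$, Lemma~\ref{lem:copies} completes the proof.
\end{proof}

Let $\gamma\ne0$. The identity
\begin{equation}\label{eq:chirp}
\gamma^{ij}=\gamma^{-\binom i2}\gamma^{\binom{i+j}2}\gamma^{-\binom j2}
\end{equation}
shows, after the rows are reversed, that $(\gamma^{ij})_{0\le i,j<r}\sim T$ for a Toeplitz matrix $T$; this is a form of Bluestein's reduction \cite{Blu70}. If $\gamma$ has order $r$, the inverse matrix is $r^{-1}(\gamma^{-ij})$. Fourier matrices and their inverses therefore satisfy the hypotheses of Lemma~\ref{lem:toeplitz}.

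\subsection{Polynomial multiplication}
\begin{theorem}\label{thm:mult}
Two polynomials in $\F_q[x]_{<n}$ can be multiplied by a bilinear circuit of size $O(n(\log n)^\theta)$, uniformly in $q$. In particular, every Toeplitz matrix $T$ of order $n\ge2$ over $\F_q$ has $L(T)=O(n(\log n)^\theta)$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Take $e$ from Lemma~\ref{lem:APR}. Each prime $r$ with $r-1\mid e$ is at most $e+1$. After we discard the characteristic, the product of these primes still exceeds $n^2/(e+1)>n/e$. Multiplying them one at a time, we find a product $N$ of distinct such primes with
\[\frac n{e(e+1)}<N\le\frac ne.\]
Let $E$ be the least multiple of $2e$ with $EN\ge8n$. Then $EN\le10n$ and $E\le10e(e+1)$. By Fermat's little theorem, $N\mid q^E-1$.

Write $K=\F_{q^E}=\F_q[x]/(\psi)$. Cut each input into blocks of $E/2$ coefficients. It becomes a polynomial in $y=x^{E/2}$ with at most $\lceil N/4\rceil$ coefficients, each in $\F_q[x]_{<E/2}$. The product of the two bivariate polynomials has degree less than $E$ in $x$ and less than $N$ in $y$. It can therefore be read off from its image in $K[y]/(y^N-1)$. Substituting back $y=x^{E/2}$ takes $O(n)$ additions.

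The product in $K[y]/(y^N-1)$ takes two Fourier transforms of length $N$, one inverse transform, and $N$ multiplications in $K$. By the Chinese remainder theorem \cite{Goo58}, each transform is, up to permutations, a Kronecker product of transforms of the prime lengths $r\mid N$. Lemma~\ref{lem:toeplitz} applies with $\rho=e+1$.

An operation in $K$ takes $O(E(\log E)^2)$ operations in $\F_q$, by Lemma~\ref{lem:CK} and fast division by the fixed polynomial $\psi$ \cite[Chapter 9]{GG13}. The total is
\[NE(\log N)^\theta(\log2e)^{O(1)}\le n(\log n)^\theta(\log\log n)^{O(1)}.\]
As $\theta>1/2$ is arbitrary, the first claim follows. Fixing one input turns the bilinear circuit into a linear one, which gives the second.
\end{proof}

\subsection{Evaluation and interpolation}
\begin{theorem}\label{thm:eval}
Let $n\ge2$, $\gamma\in\F_{q^2}^*$ and $\tau\in\PGL_2(q^2)$. Let $\calP\subseteq\F_q$ be a subset of $\tau(\{0,1,\gamma,\dots,\gamma^{n-1}\})$. Then evaluation of $f\in\F_q[x]_{<n}$ at $\calP$, and interpolation of a polynomial of degree less than $|\calP|$ from its values at $\calP$, each take $O(n(\log n)^\theta)$ operations in $\F_q$.
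\end{theorem}
\begin{proof}
Both maps are $\F_q$-linear, so it is enough to give linear circuits over $\F_{q^2}$. Write $\tau(x)=(ax+b)/(cx+d)$, and put
\[\tilde f(x)=(cx+d)^{n-1}f(\tau(x)).\]
Every invertible $2\times2$ matrix is a product of a bounded number of monomial matrices and copies of $Z^{\mathsf T}$. Hence $f\mapsto\tilde f$ is a composition of a bounded number of scalings of the coefficients, reversals, and substitutions $x\mapsto x+1$. By Lemma~\ref{lem:shift}, it needs $O(n(\log n)^\theta)$ gates.

By \eqref{eq:chirp} and Theorem~\ref{thm:mult}, the values of $\tilde f$ at $0,1,\gamma,\dots,\gamma^{n-1}$ are obtained within the same bound. If $\tau(\alpha)\in\calP$, then $c\alpha+d\ne0$ and $f(\tau(\alpha))=\tilde f(\alpha)/(c\alpha+d)^{n-1}$. This proves the claim on evaluation.

For interpolation we use the standard transposition argument; see \cite{BS05}. Let $m=|\calP|\le n+1$ and $\Pi=\prod_{\alpha\in\calP}(x-\alpha)$. For $\deg f<m$, put $c_\alpha=f(\alpha)/\Pi'(\alpha)$. Lagrange's formula gives
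\[\frac f\Pi=\sum_{\alpha\in\calP}\frac{c_\alpha}{x-\alpha}=\sum_{j\ge0}u_jx^{-j-1},\qquad u_j=\sum_{\alpha\in\calP}c_\alpha\alpha^j.\]
The map $(c_\alpha)\mapsto(u_j)_{j<m}$ is the transpose of evaluation of $\F_q[x]_{<m}$ at $\calP$. That evaluation is covered by the first part, with $n+1$ in place of $n$. Finally, $f$ is the polynomial part of $\Pi\cdot\sum_{j<m}u_jx^{-j-1}$, which takes one multiplication by a fixed polynomial.
\end{proof}

\subsection{Instantiation}\label{sec:inst}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\theta\le1/2+\varepsilon$. Part (3) is Theorem~\ref{thm:mult}, and part (1) is Theorem~\ref{thm:eval} with $\tau$ the identity.

For part (2), a one-point orbit is handled by Horner's rule. Otherwise put a generator of $G$ in Jordan form over $\F_{q^2}$. It becomes either $x\mapsto\gamma x$ with $\gamma$ of order $n$, or $x\mapsto x+1$, in which case $n$ is the characteristic $p$. In the new coordinate, the orbit is $\beta\langle\gamma\rangle$ with $\beta\in\F_{q^2}^*$, or $\beta+\F_p$ with $\beta\in\F_{q^2}$. Since $\F_p^*$ is cyclic, Theorem~\ref{thm:eval} applies in both cases.
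\end{proof}

\begin{remark}
Among the additive evaluation sets, Theorem~\ref{thm:eval} covers $\F_q$ itself and every affine image of a subfield. For an arbitrary set of $n$ points, and in particular for an arbitrary additive subgroup, Theorem~\ref{thm:mult} and the subproduct tree \cite[Chapter 10]{GG13} give $O(n(\log n)^{3/2+\varepsilon})$ operations in the standard basis. The corresponding bound for additive subgroups in \cite{LX23} is $O(n\log^2n)$, in constant characteristic.
\end{remark}

\section{Conclusion}\label{sec:con}
Every finite field $\F_q$ has an FFT of every length $2\le n\le q$, in the standard basis, that uses $O(n(\log n)^{1/2+\varepsilon})$ operations once its constants are precomputed. The factorizations of $q-1$, $q$ and $q+1$ play no role in this bound. We leave open whether $\varepsilon$ can be removed, as it can over $\BC$, and whether the same bound holds on every additive subgroup.

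\appendix
\section{The substitution $f(x)\mapsto f(x+1)$}\label{sec:shift}
When $n$ is at most the characteristic, this substitution takes one polynomial multiplication \cite{ASU75}. In smaller characteristic its matrix is a Kronecker product, and we treat the factors side by side.

\begin{lemma}\label{lem:shift}
For $n\ge2$, the map $f(x)\mapsto f(x+1)$ on $\F_q[x]_{<n}$ has a linear circuit with $O(n(\log n)^\theta)$ gates, uniformly in $q$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large and work over $\F_{q^2}$. Let $p$ be the characteristic. The matrix of the map is $P_n=\big(\binom ji\big)_{0\le i,j<n}$. It satisfies $P_n^{-1}\sim P_n$, since the inverse has entries $(-1)^{j-i}\binom ji$. For $m\le p$, the formula $\binom ji=j!/(i!\,(j-i)!)$ shows that $P_m\sim T_m$ for a Toeplitz matrix $T_m$.

Choose $s$ with $p^s<n\le p^{s+1}$, and put $m=\lceil n/p^s\rceil\le p$. Then $mp^s<2n$. By Lucas' theorem, $P_n$ is a submatrix of $P_{mp^s}=P_m\otimes P_p^{\otimes s}$. Theorem~\ref{thm:mult} handles the factor $P_m$, so it remains to treat $P_p^{\otimes s}$ with $1\le s\le\log n$. If $p\le(\log n)^2$, Lemma~\ref{lem:toeplitz} gives the required bound.

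Suppose that $p>(\log n)^2$. By the prime number theorem, there are distinct primes $r_1,\dots,r_s\in[2p,4p]$. Choose a circulant $\Gamma_i$ of order $r_i$ whose block in rows $p,\dots,2p-1$ and columns $0,\dots,p-1$ is $T_p$. This leaves the diagonal entry free. As $q^2>4p$, we can choose it so that $\Gamma_i$ is invertible.

Let $z$ be a register of length $r_i$, and let $z'$ and $z''$ be its first two blocks of length $p$. The eight steps
\begin{gather*}
z'\leftarrow z'+x,\qquad z\leftarrow\Gamma_iz,\qquad y\leftarrow y+z'',\qquad z\leftarrow\Gamma_i^{-1}z,\\
z'\leftarrow z'-x,\qquad z\leftarrow\Gamma_iz,\qquad y\leftarrow y-z'',\qquad z\leftarrow\Gamma_i^{-1}z
\end{gather*}
add $T_px$ to $y$ and restore $z$. They use at most $6p$ coordinates. The proof of Lemma~\ref{lem:inplace} applies to this sequence with $w=6$. It shows that, up to $\sim$, the matrix $I_6\otimes P_p$ is a product of $72$ steps, each of which is a round or is $\sim\Gamma_i^{\pm1}\oplus I$. The two kinds of step occur in the same order for every $i$.

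Take the Kronecker product of these identities over $i\in\Lambda\subseteq[s]$. A Kronecker product of rounds needs $O(s^\theta)$ gates per coordinate, by Theorem~\ref{thm:kron}. A Kronecker product of the matrices $\Gamma_i^{\pm1}\oplus I$ is a direct sum of Kronecker products of circulants of coprime orders. By the Chinese remainder theorem, each summand is, up to permutations, a circulant of order at most $(4p)^s\le n^3$. It needs $O((\log n)^\theta)$ gates per coordinate, by Theorem~\ref{thm:mult}. The same bound holds for $P_p$ itself. Lemma~\ref{lem:copies} with $w=6$ completes the proof.
\end{proof}

\end{document}
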